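# Flat-PPI: Asymptotically Valid Confidence Intervals at the Cross-Fitting Variance for Every Bounded Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) can be made more precise with synthetic trajectories from a generative model. When the model is trained on the behavior data itself, those data are usually reused through cross-fitting. However, cross-fitted confidence intervals rely on conditions on the training algorithm, such as convergence or stability, and can undercover without them. We show that the precision of cross-fitting can be certified without any such condition. We assume i.i.d. trajectories, a known behavior policy and initial-state distribution, bounded scores, and training sets that use at most a fixed fraction $p<1$ of the data. For every training algorithm and every cross-fitting scheme, we construct an interval with asymptotic coverage at least $1-\alpha$. Its root-mean-square half-length is at most $z_{1-\alpha/2}$ times the *true* standard deviation of the cross-fitted estimator, plus $o(n^{-1/2})$. Both guarantees are uniform, and they hold even when that estimator is far from normal. As a consequence, we determine the shortest worst-case interval obtainable from a model of given held-out accuracy, in the limit of a large score bound. The nominal two-fold length is always attainable, whereas no valid method can always attain the nominal length for three or more folds. The construction is not computationally efficient.

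## 1 Introduction

Off-policy evaluation (OPE) asks what a target policy would earn, given trajectories logged under a different policy. Logged data are often scarce, so several methods supplement them with auxiliary or synthetic data (Tang & Wiens, 2023; Gao et al., 2024). In applications such as healthcare, the added precision is useful only if it can be reported in a valid confidence interval (CI).

Mandyam et al. (2025) formulated this problem and proposed DR-PPI. Their method trains a generative model on half of the data, corrects its bias on the other half, exchanges the halves, and reports a normal interval. They intend it to work for any generative model. The estimator is indeed unbiased for any model, but the interval treats the two halves as independent. For an unstable training algorithm this fails, and a nominal 95% interval can have limiting coverage 90.25% (Section 2.3). The error need not even be asymptotically normal.

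Existing guarantees therefore either restrict the training algorithm or give up some data reuse. We ask whether this choice is necessary. **For an arbitrary generative model, is there a valid interval as short as the one we would report if the cross-fitted estimator were normal and its variance were known?**

We prove that there is, provided that scores are bounded and the training fraction stays below one. Our contributions are as follows.

1. **We introduce Flat-PPI** (Section 3). It reweights the models fitted on different subsets of the data, so that their average becomes insensitive to the perturbations that cause non-normality.
2. **We prove that Flat-PPI is asymptotically valid and matches the true cross-fitting variance on every instance** (Theorem 1). It also matches the best of any fixed number of schemes.
3. **We identify the optimal worst-case length** (Corollary 2 and Theorem 3). If a model trained on a fraction $p$ of the data has held-out variance at most $\sigma^2$, the length $2z_{1-\alpha/2}\,\sigma\sqrt{\kappa(p)/n}$ is asymptotically attainable, where $\kappa(p)=\max_{k\ge0}(k+1)p^k$. No smaller constant works for all score bounds.

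## 2 Background

### 2.1 Problem setting

We observe i.i.d. trajectories $\tau_1,\dots,\tau_n\sim P$ from a finite-horizon Markov decision process (MDP). The behavior policy $\pi_b$ and the initial-state distribution $d_0$ are known, and $\pi_b$ supports the target policy $\pi_e$. We write $J(\tau)$ for the return, $\rho(\tau)$ for the product of importance ratios, and $V=\mathbb E_P[\rho J]$ for the value of $\pi_e$. We fix $\alpha\in(0,1)$ and let $z=z_{1-\alpha/2}$ be the standard normal quantile.

### 2.2 Scores from generative models

Let $f(s)$ be the mean return of synthetic $\pi_e$-rollouts started at $s$. Following prediction-powered inference (PPI; Angelopoulos et al., 2023), DR-PPI averages the *score*
$$g(\tau)=\rho(\tau)J(\tau)-f(s_0)+\mathbb E_{s\sim d_0}f(s). \tag{1}$$
Its mean is $V$ for every $f$. We treat simulation as free, so expectations over rollouts and random seeds are exact.

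A *learner* is a measurable, possibly randomized map from training trajectories $(\tau_i)_{i\in S}$ to a score $g_S$. The empty training set is allowed.

**Assumption 1 (Bounded unbiased scores).** Every output $g$ of the learner satisfies $\mathbb E_Pg=V$ and $|g|\le B$.

This holds for (1) when returns, importance ratios and synthetic returns are bounded. Our upper bounds use only Assumption 1 and i.i.d. sampling. They therefore also cover bounded stepwise doubly robust scores (Jiang & Li, 2016) and bounded covariate-adjusted scores in randomized trials.

### 2.3 Cross-fitting

A *cross-fitting scheme with training fraction at most $p$* is an estimator
$$\widehat V_{\rm CF}=\sum_{|S|\le pn}\ \sum_{j\notin S}c_{S,j}\,g_S(\tau_j),\qquad c_{S,j}\ge0,\quad\sum_{S,j} c_{S,j}=1. \tag{2}$$
The weights may be random, independently of the data and seeds. This includes sample splitting, $K$-fold cross-fitting and repeated cross-fitting.

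Let $\sigma_m^2=\mathbb E(g_S(\tau)-V)^2$ be the held-out variance for $|S|=m$ and a fresh $\tau$. The usual interval estimates the *nominal* variance $\sigma_m^2/n$, which omits covariances between folds. DR-PPI is the two-fold case.

**Example (Undercoverage).** Take one action, zero rewards, and $s_0$ uniform on $\{\pm1\}$. Let the model predict $f(s)=s\cdot\operatorname{sign}(\sum_{i\in S}s_{0,i})$. The standardized fold sums converge to independent standard normals $Z_1,Z_2$. The estimated variance is $(1+o_P(1))/n$, while
$$\sqrt n\,|\widehat V_{\rm CF}-V|\ \Rightarrow\ \frac{|Z_1|+|Z_2|}{\sqrt2}=\max\left\{\frac{|Z_1+Z_2|}{\sqrt2},\frac{|Z_1-Z_2|}{\sqrt2}\right\}.$$
The coverage tends to $(1-\alpha)^2$. Thus the DR-PPI guarantee of Mandyam et al. (2025) needs some condition on the training algorithm. The example adapts the majority rule, a standard test case for cross-validation (Nachum et al., 2025).

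### 2.4 Related Literature

**Inference with cross-fitting.** Normal limits have been proved under nuisance rates (Chernozhukov et al., 2018), stability (Austern & Zhou, 2020; Bayle et al., 2020; Zrnic & Candès, 2024), and convergence of the fitted model (Fava, 2025). Closest to our goal, Fava (2026) allows correlated folds under a locality condition and estimates their correlation. Several of these works treat more general estimands. For unbiased bounded scores, we remove the conditions on the learner by changing the center of the interval. A single split or sequential fitting (Luedtke & van der Laan, 2016) also avoids stability assumptions, but cannot evaluate every observation with a model trained on $pn$ others.

**Variance of cross-validation.** Recent preprints use the Hoeffding decomposition to obtain variance identities and worst-case bounds for cross-validation (O'Connell & Speiser, 2026; arXiv:2612.41595; arXiv:2612.42377). The variance calculation behind Corollary 2 is of this kind, and we claim no novelty for it. Our contribution is to turn a variance into a valid interval with the normal quantile.

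**Techniques.** Bagging stabilizes any bounded algorithm against deletion of an observation (Soloff et al., 2024), and Lemma 5 is a higher-order form of this fact. Lemma 6 is a discrete counterpart of mixed normal limits for Skorokhod integrals (Nourdin et al., 2016); see Chatterjee (2009) for the role of small operator norms. We also use Gibbs weights (Catoni, 2007) and the iteration of Frank & Wolfe (1956).

## 3 Methods

We divide all scores by $B$, so that $B=1$, and rescale the final interval. Unlabeled norms are Euclidean for vectors and Hilbert–Schmidt for matrices.

### 3.1 Rules and their leave-one-out estimates

A *rule* $g$ assigns to each $I\subseteq[n]$ a score $g^I$ that satisfies Assumption 1 and is computed from $(\tau_i)_{i\in I}$ alone. For any quantity indexed by subsets, let $\nabla_iF^I=F^I-F^{I\setminus i}$. Table 1 lists the objects attached to a rule.

| Notation | Definition | Meaning |
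|---|---|---|
| $a^I_{g,j}$ | $n^{-1/2}\mathbf 1\{j\in I\}\,g^{I\setminus j}(\tau_j)$ | Held-out scores |
| $A^I_g$ | $(A_g^I)_{ji}=\nabla_ia^I_{g,j}$ | Effect of deleting $i$ on score $j$ |
| $T^I_g$ | $\sum_{j\in I}(a^I_{g,j}-V/\sqrt n)$ | Scaled estimation error |
| $(\mathrm{Bag}_\theta\, g)^I$ | $\mathbb E_R\,g^{I\cap R}$ | Bagged rule |

*Table 1: Notation. The random set $R$ contains each index independently with probability $\theta\in(0,1)$.*

Given a scheme (2), let $\lambda_m$ be its expected total weight on training sets of size $m$. For $|I|\ge\lfloor pn\rfloor$, define $\bar g^I$ by averaging $g_S$ over $m\sim\lambda$, all ordered $m$-subsets $S$ of $I$, and seeds. For smaller $I$, set $\bar g^I=g_\emptyset$, also averaged over seeds.

### 3.2 Flat-PPI: Confidence Intervals for an Arbitrary Learner

Suppose we are given $r$ schemes, with rules $\bar g_1,\dots,\bar g_r$. Put $h_l=\mathrm{Bag}_\theta\,\bar g_l$. Let $\nu$ be the law of $\omega=(R,l)$, where $l$ is uniform on $[r]$ and independent of $R$.

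The main step takes a current rule $u$ and parameters $\gamma,\eta>0$. In $\mathbb R^n\oplus\mathbb R^{n\times n}$, define
$$\Phi^I_\omega=\big(a_{h_l}^{I\cap R},\,A_{h_l}^{I\cap R}\big),\qquad W^I=\gamma^{-1}\big(0,\,(A_u^I)^\top\big).$$
Let $q^I$ be the unique law of $\omega$ that minimizes
$$\tfrac12\|\mathbb E_q\Phi^I\|^2+\langle W^I,\mathbb E_q\Phi^I\rangle+\eta\,\mathrm{KL}(q\,\|\,\nu). \tag{3}$$
Set $\mathrm{Tilt}(u,\gamma,\eta)^I=\mathbb E_{q^I}h_l^{I\cap R}$. This is a convex combination of scores and uses only the data in $I$, so it is again a rule.

**Algorithm 1 (Flat-PPI).** The parameters are $\theta,\beta,\varepsilon\in(0,1)$, an integer $N$, and pairs $(\gamma_t,L_t)_{t<N}$.

1. Start from the constant rule $u_0=g_\emptyset$.
2. For $t=0,\dots,N-1$, compute
$$v_t=\frac1{L_t}\sum_{k=1}^{L_t}\mathrm{Tilt}(u_t,\gamma_t,2^{-k}),\qquad u_{t+1}=\mathrm{Bag}_{\theta^{1/N}}\big((1-\beta)u_t+\beta v_t\big).$$
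3. With $u=u_N$, compute
$$\widehat V=\frac1n\sum_{j=1}^nu^{[n]\setminus j}(\tau_j),\qquad\widehat\Gamma=\operatorname{tr}\big[(A_u^{[n]})^2\big]-\widehat V^2.$$
4. Return $\widehat C=\widehat V\pm z\sqrt{(\widehat\Gamma_++\varepsilon)/n}$, where $\widehat\Gamma_+=\max\{\widehat\Gamma,0\}$.

**Remark (Roles of the three terms).** *In the example of Section 2.3, the model reacts to fluctuations of order $n^{-1/2}$ in its training data. Reweighting subsets can undo such fluctuations at a bounded entropy cost. The quadratic term in (3) then selects nearly the same average model whichever fluctuation occurred. The linear term controls the covariance with the current estimate, so that the iteration recovers the variance of the best scheme. The entropy term keeps the weights smooth in the data.*

### 3.3 Practical considerations

Algorithm 1 accesses the learner only by training it on subsets and evaluating its scores. It needs no variance or stability parameter. It does enumerate subsets, and our proof selects its tuning sequences by a diagonal argument. We use it to establish what is statistically possible, and we report no experiments.

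## 4 Theoretical Results

All proofs are in Appendix A. We write $|\widehat C|$ for the length of an interval.

### 4.1 Flat-PPI is valid and matches the true cross-fitting variance

**Theorem 1 (Validity and length for every bounded learner).** *Fix $\alpha,p\in(0,1)$ and $r\ge1$. There are parameters for Algorithm 1 and numbers $\delta_n\to0$, depending only on $(n,\alpha,p,r)$, with the following property. For every $P$ and learner satisfying Assumption 1, and any $r$ schemes $\widehat V_{{\rm CF},l}$ with training fraction at most $p$,*
$$\mathbb P(V\in\widehat C)\ge1-\alpha-\delta_n,$$
$$\mathbb E|\widehat C|^2\le4z^2\left(\min_{l\le r}\operatorname{Var}(\widehat V_{{\rm CF},l})+\frac{B^2\delta_n}{n}\right).$$

**Remark (Implications).** *The benchmark is the actual variance on the given instance, including all positive and negative covariances between folds. The MDP, its state space and the learner may change with $n$. The learner may memorize its data, fail to converge, or be discontinuous.*

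### 4.2 The resulting length is optimal in the worst case

Recall that $\kappa(p)=\max_{k\ge0}(k+1)p^k$, with the maximum taken over integers.

**Corollary 2 (Length from held-out accuracy).** *Fix $p\in(0,1)$ and let $m=\lfloor pn\rfloor$. Apply Theorem 1 to the scheme that weights all pairs $(S,j)$ with $|S|=m$ and $j\notin S$ equally. Then, uniformly under Assumption 1,*
$$n\,\mathbb E|\widehat C|^2\le4z^2\kappa(p)\,\sigma_m^2+B^2o(1).$$

**Theorem 3 (Lower bound for all methods).** *Fix $\alpha,p\in(0,1)$ and $\sigma,\delta>0$. There is a finite $B$ and, for each large $n$, a learner of the form (1) and a family $\mathcal P_n$ of MDPs satisfying Assumption 1 and $\sigma_{\lfloor pn\rfloor}\le\sigma$, such that the following holds. If intervals $C_n$ satisfy $\liminf_n\inf_{\mathcal P_n}\mathbb P(V\in C_n)\ge1-\alpha$, then*
$$\liminf_n\ \sup_{\mathcal P_n}\ \sqrt n\,\mathbb E|C_n|\ \ge\ 2z\sigma\sqrt{\kappa(p)}-\delta .$$
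*The intervals may use the data in any way, with full knowledge of the learner and of $\mathcal P_n$.*

**Remark (Implications).** *For $K$ folds, $\kappa(1-1/K)=K(1-1/K)^{K-1}$. This equals $1$ at $K=2$. Hence the root-mean-square length reported by DR-PPI is asymptotically attainable, with valid coverage, for every bounded learner. The factor is $4/3$ at $K=3$ and about $3.87$ at $K=10$. With three or more folds, no valid method can always attain the nominal length, so the true variance in Theorem 1 cannot be replaced by the nominal one.*

## 5 Conclusion

We studied CIs for OPE when synthetic data come from a model trained on the behavior dataset. With bounded unbiased scores and a training fraction below one, any precision achieved by cross-fitting can be certified asymptotically with the normal quantile. Instability can raise the variance, sometimes unavoidably, but it imposes no further first-order cost on inference.

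**Limitations and future work.** We give no rate for $\delta_n$ and no efficient implementation. The score bound can be exponential in the horizon, so our results do not remove the curse of horizon. They also do not cover estimated behavior policies, or competition with schemes that train on $n-o(n)$ trajectories.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- M. Austern, W. Zhou. Asymptotics of cross-validation. Preprint, 2020.
- P. Bayle, A. Bayle, L. Janson, L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 2009.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
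- B. Fava. Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957, 2025.
- B. Fava. Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944, 2026.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- G. Gao et al. On trajectory augmentations for off-policy evaluation. *ICLR*, 2024.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- A. Luedtke, M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 2016.
- A. Mandyam, J. Meng, G. Gao, J. Sun, M. Schwager, B. Engelhardt, E. Brunskill. PERRY: Policy evaluation with confidence intervals using auxiliary data. arXiv:2507.20068, 2025.
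- I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
- I. Nourdin, D. Nualart, G. Peccati. Quantitative stable limit theorems on the Wiener space. *Annals of Probability*, 2016.
- N. O'Connell, J. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.
- J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- S. Tang, J. Wiens. Counterfactual-augmented importance sampling for semi-offline policy evaluation. *NeurIPS*, 2023.
- T. Zrnic, E. Candès. Cross-prediction-powered inference. *PNAS*, 2024.
- The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.
- How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

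## A Proofs for Theoretical Results

### A.1 Differences, covariances and bagging

In A.1–A.5 we take $B=1$. Constants and $o(1)$ bounds are deterministic and uniform over $I$, the data, $P$, the learner and the schemes. We omit the superscript $I$ when it is common to all terms, and write $F^{-i}=F^{I\setminus i}$.

The operators $\nabla_i$ commute with each other and with the substitution $I\mapsto I\cap R$. They satisfy $\nabla_i^2=\nabla_i$ and
$$\nabla_i(FG)=F\nabla_iG+G\nabla_iF-\nabla_iF\,\nabla_iG. \tag{4}$$
For $F$ with values in a Euclidean space, let $\nabla F$ be the matrix with columns $\nabla_iF$, and let $\nabla_bF=\sum_ib_i\nabla_iF$. Define
$$|F|_k=\max_I\max_{0\le d\le k}\Big(\sum_{i_1,\dots,i_d}\|\nabla_{i_1}\cdots\nabla_{i_d}F^I\|^2\Big)^{1/2},\qquad \mathrm{fl}(F)=\max_I\sup_{\|b\|_\infty\le n^{-1/2}}\|\nabla_bF^I\|.$$
A rule $g$, constructed for each $n$, is *flat* if $\mathrm{fl}(a_g)=o(1)$. It is *regular* if it equals $\mathrm{Bag}_\vartheta\,g'$ for a flat rule $g'$ and a fixed $\vartheta\in(0,1)$. A constant rule is regular: it equals its own bagging, and its matrix $A$ is diagonal with entries at most $n^{-1/2}$ in absolute value.

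If $F^I$ depends only on the data in $I$, and $y$ has mean zero in $\tau_j$ given the other trajectories, then
$$\mathbb E[yF]=\mathbb E[y\nabla_jF]. \tag{5}$$
Call a bounded array $(x_j^I)$ *centered* if $x_j^I$ depends only on the data in $I$, vanishes for $j\notin I$, and has mean zero in $\tau_j$. If $x$ is centered, so is each $\nabla_ix$.

**Lemma 4 (Covariance identity).** *For centered arrays, $\mathbb E[(\sum_jx_j)(\sum_iy_i)]=\mathbb E\operatorname{tr}(\nabla x\,\nabla y)$. For rules $g,g'$,*
$$\mathbb E[T_g^IT_{g'}^I]=\mathbb E\operatorname{tr}(A_g^IA_{g'}^I)-V^2|I|/n. \tag{6}$$

*Proof.* Two applications of (5) give $\mathbb E[x_jy_i]=\mathbb E[x_j\nabla_jy_i]=\mathbb E[\nabla_ix_j\nabla_jy_i]$. Sum over $i,j$. Centering $a_g$ and $a_{g'}$ changes only the diagonals of their gradients, and lowers each expected diagonal product with $j\in I$ by $V^2/n$. This gives (6). ∎

Write $R_i=\mathbf 1\{i\in R\}$ and $e_i=(R_i-\theta)/(1-\theta)$.

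**Lemma 5 (Bagging).** *For any $F$, we have $|\mathrm{Bag}_\theta F|_3\le C_\theta|F|_0$. If $u=\mathrm{Bag}_\theta\,g$ for a rule $g$, then*
$$a_u=\theta^{-1}\mathrm{Bag}_\theta\,a_g,\qquad T_u=\theta^{-1}\mathrm{Bag}_\theta\,T_g, \tag{7}$$
$$|a_{u,j}|_3\le C_\theta/\sqrt n,\qquad|A_u|_2\le C_\theta,\qquad\mathrm{fl}(a_u)+\mathrm{fl}(A_u)\le C_\theta\,\mathrm{fl}(a_g). \tag{8}$$

*Proof.* Multiplication by $1-e_i$ conditions on $R_i=0$. For distinct indices, therefore,
$$\nabla_{i_1}\cdots\nabla_{i_d}(\mathrm{Bag}_\theta F)^I=\mathbb E_R[F^{I\cap R}e_{i_1}\cdots e_{i_d}].$$
Products over different index sets are orthogonal, so Bessel's inequality gives the first claim. Repeated indices reduce to lower orders.

Equation (7) holds because $R_j$ is independent of $R\setminus j$. For (8), apply the first claim to $a_{g,j}$, and then to $\nabla_ba_g$ for each fixed $b$, noting that $\nabla_bA_u=\nabla(\nabla_ba_u)$. ∎

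### A.2 Regular rules give valid intervals

**Lemma 6.** *Let $u$ be regular and fix $\varepsilon>0$. The interval in steps 3–4 of Algorithm 1 has coverage at least $1-\alpha-o(1)$, and $\mathbb E\widehat\Gamma_+\le\mathbb E(T_u^{[n]})^2+o(1)$.*

*Proof.* Put $x_j^I=a^I_{u,j}-V\mathbf 1\{j\in I\}/\sqrt n$ and
$$X=\nabla x,\qquad T=\sum_jx_j,\qquad\Gamma=\operatorname{tr}X^2.$$
The constant rule $V$ is regular. By (8), $|x_j|_3\le C/\sqrt n$ and $\mathrm{fl}(x)+\mathrm{fl}(X)=o(1)$. We evaluate everything at $I=[n]$.

Lemma 4, applied to $x$ and to each $\nabla_ix$, gives
$$\mathbb ET^2=\mathbb E\Gamma\le C,\qquad\sum_i\mathbb E(\nabla_iT)^2\le\sum_i\mathbb E\|\nabla_iX\|^2\le C.$$
Also $|\Gamma|\le C$ and $\nabla_i\Gamma=2\operatorname{tr}(X\nabla_iX)-\operatorname{tr}[(\nabla_iX)^2]$. Hence $\sum_i(\nabla_i\Gamma)^2\le C$.

Flatness holds for all directions simultaneously, so it applies to the data-dependent direction $x$, which has $\|x\|_\infty\le2/\sqrt n$. We obtain
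$$\|Xx\|=o(1),\qquad|\nabla_x\Gamma|\le2\|X\|\,\|\nabla_xX\|+C/\sqrt n=o(1).$$

Let $\varphi=\varphi(T,\Gamma)$ be bounded, with bounded first and second derivatives. Write $\varphi_1$ for its derivative in the first argument. By (5) and Taylor's theorem,
$$\mathbb E[T\varphi]=\sum_i\mathbb E[x_i\nabla_i\varphi]=\mathbb E[\varphi_1\nabla_xT]+o(1).$$
Here the Taylor remainder is at most $Cn^{-1/2}\sum_i\mathbb E[(\nabla_iT)^2+(\nabla_i\Gamma)^2]$.

Since $x_i=X_{ij}+x_i^{-j}$,
$$\nabla_xT=\Gamma+\sum_jy_j,\qquad y_j=\sum_ix_i^{-j}X_{ji}=(Xx)_j-\sum_iX_{ji}X_{ij}.$$
The first expression shows that $y_j$ has mean zero in $\tau_j$. The second, with the bound on the rows of $X$, gives $\|y\|\le\|Xx\|+C\|X\|/\sqrt n=o(1)$. By (5) and Cauchy–Schwarz,
$$\mathbb E\Big[\varphi_1\sum_jy_j\Big]=\sum_j\mathbb E[y_j\nabla_j\varphi_1]=o(1).$$
Thus $\mathbb E[T\varphi]=\mathbb E[\Gamma\varphi_1]+o(1)$.

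Now take any sequence of instances, and a subsequence along which $(T,\Gamma)\Rightarrow(T_\infty,\Gamma_\infty)$. Such subsequences exist by the moment bounds, and the identity passes to the limit by uniform integrability. Apply it to $e^{\mathrm itT}$ times smooth functions of $\Gamma$. The conditional characteristic function $\chi(t)=\mathbb E[e^{\mathrm itT_\infty}\mid\Gamma_\infty]$ then satisfies $\chi'=-t\Gamma_\infty\chi$, so $\chi(t)=e^{-\Gamma_\infty t^2/2}$. Since $|\chi|\le1$, we have $\Gamma_\infty\ge0$, and $T_\infty$ is conditionally $\mathcal N(0,\Gamma_\infty)$.

Finally, $T=\sqrt n(\widehat V-V)$ and $\widehat\Gamma=\Gamma-T^2/n$. The lower limit of the coverage is therefore at least
$$\mathbb P\big(|T_\infty|<z\sqrt{\Gamma_\infty+\varepsilon}\big)\ge1-\alpha.$$
Because $\Gamma$ is bounded with a nonnegative limit, $\mathbb E\widehat\Gamma_+\le\mathbb E\Gamma+o(1)$. The sequence of instances was arbitrary, so both conclusions are uniform. ∎

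### A.3 Reweighting produces flat rules

**Lemma 7 (Entropy bound).** *Let $D=\mathrm{KL}(q\|\nu)$, and let $Y(\omega)$ have mean zero and covariance $S$ under $q$. Then $\Lambda=\mathbb E_q[Ye^\top]$ satisfies*
$$\|\Lambda\|_{\rm op}^2\le\frac{\|S\|_{\rm op}(1+D)}{(1-\theta)^2},\qquad\|\Lambda\|^2\le\frac{\operatorname{tr}S+\|S\|_{\rm op}D}{(1-\theta)^2}.$$

*Proof.* Put $c=1-\theta$. Hoeffding's lemma gives $\mathbb E_\nu\exp\langle b,e\rangle\le\exp(\|b\|^2/(8c^2))$. For an orthogonal projection $\Pi$ of rank at most $d$ and an independent standard Gaussian vector $Z$,
$$\mathbb E_\nu\exp(c^2\|\Pi e\|^2)=\mathbb E\exp(\sqrt2c\langle\Pi Z,e\rangle)\le\mathbb E\exp(\|\Pi Z\|^2/4)\le2^{d/2}.$$
The inequality $\mathbb E_qF\le D+\log\mathbb E_\nu\exp F$ yields $\mathbb E_q\|\Pi e\|^2\le(d+D)/c^2$. The case $d=1$ and Cauchy–Schwarz prove the first bound.

Write $Y=\sum_k\sqrt{s_k}\,\xi_kf_k$, where $s_1\ge s_2\ge\cdots$ are the positive eigenvalues of $S$, the $f_k$ are orthonormal, and the $\xi_k$ are orthonormal in $L^2(q)$. Then $\|\Lambda\|^2=\sum_ks_k\|\mathbb E_q\xi_ke\|^2$. Let $\Pi$ project onto the span of the first $d$ vectors $\mathbb E_q\xi_ke$. By Bessel's inequality,
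$$\sum_{k\le d}\|\mathbb E_q\xi_ke\|^2\le\mathbb E_q\|\Pi e\|^2\le(d+D)/c^2.$$
Multiply by $s_d-s_{d+1}$ and sum over $d$, with the eigenvalue after the last taken to be zero. ∎

**Lemma 8 (Reweighting).** *Fix $\theta$ and $r$. There is $C_*$, depending only on $\theta$, with the following property. For every regular rule $u$, there are deterministic $\gamma_n,L_n$ such that $v=L_n^{-1}\sum_{k\le L_n}\mathrm{Tilt}(u,\gamma_n,2^{-k})$ is flat and, for all $I$ and $l$,*
$$\mathbb E(T_v^I)^2\le C_*+o(1),\qquad\mathbb E[T_u^IT_v^I]\le\mathbb E\big[T_u^I\,T^I_{\mathrm{Bag}_\theta h_l}\big]+o(1).$$

*Proof.* In Steps 1–4, fix $\gamma$ and $\eta\le1$, and let $v=\mathrm{Tilt}(u,\gamma,\eta)$. Constants $C$ may depend on $\theta,r,\gamma,\eta$ and the constants of $u$. Constants $C_0,C_\theta$ depend only on $\theta$. By Lemma 5,
$$|\Phi_\omega|_2\le C_0,\qquad|W|_2\le C,\qquad\mathrm{fl}(W)=o(1).$$

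For a matrix $X$ with $n$ columns $X_i$, put $[X]=n^{-1/2}\sum_i\|X_i\|$. We use three elementary facts:

- $[X]\le\|X\|$.
- $\|Xb\|\le[X]$ when $\|b\|_\infty\le n^{-1/2}$.
- $|\operatorname{tr}(YX)|\le C[X]$ when every row of $Y$ has norm at most $C/\sqrt n$.

**Step 1: The weights are smooth.** Let $M=(M_1,M_2)=\mathbb E_q\Phi$. The first-order condition for (3) says that the density $w=dq/d\nu$ is proportional to $\exp(-\langle M+W,\Phi_\omega\rangle/\eta)$. Define
$$\Psi^I(y)=\frac{\mathbb E_\nu[\Phi^I\exp(-\langle y,\Phi^I\rangle/\eta)]}{\mathbb E_\nu\exp(-\langle y,\Phi^I\rangle/\eta)},\qquad G^I(y)=y-\Psi^I(y+W^I).$$
Then $G^I(M^I)=0$. The derivative $G'$ is the identity plus $\eta^{-1}$ times a covariance matrix. Hence
$$\|y-M^I\|\le\|G^I(y)\|\quad\text{for all }y. \tag{9}$$

Suppose $F$ is bounded and a map $f$ has bounded first and second derivatives on bounded sets. Then
$$\|\nabla_if(F)\|\le C\|\nabla_iF\|,\qquad\|\nabla_i\nabla_jf(F)\|\le C\big(\|\nabla_i\nabla_jF\|+\|\nabla_iF\|\|\nabla_jF\|\big). \tag{10}$$
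Apply this to the exponentials, products and quotients defining $G$ and $G'$. Their derivative bounds do not depend on dimension, and averaging over $\omega$ preserves bounds on $|\cdot|_2$. Uniformly for bounded $y$, we get
$$|G(y)|_2\le C,\qquad\sum_i\|\nabla_iG'(y)\|^2\le C,\qquad\|G''(y)\|_{\rm op}\le C.$$
By (9), $\|\nabla_iM\|\le\|(\nabla_iG)(M)\|$, so $|M|_1\le C$.

For $i\ne j$, apply (9) on $I\setminus\{i,j\}$ with $y=M^{-i}+M^{-j}-M$. The bound on $G''$ gives
$$\|\nabla_i\nabla_jM\|\le\|G^{-ij}(M^{-i})+G^{-ij}(M^{-j})-G^{-ij}(M)\|+C\|\nabla_iM\|\|\nabla_jM\|.$$
We have $G^{-ij}(M^{-i})=-(\nabla_jG^{-i})(M^{-i})$. Replacing the argument on the right by $M$ costs at most
$$\|\nabla_iM\|\int_0^1\|(\nabla_jG^{-i})'(M-t\nabla_iM)\|\,dt,$$
and the sum of the squares of these costs over $i,j$ is bounded. After this replacement and its symmetric counterpart, the three terms sum to $(\nabla_i\nabla_jG)(M)$. Therefore $|M|_2\le C$. By (10), $|w_\omega|_2\le C$, and the exponential form also gives $w_\omega\ge1/C$.

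**Step 2: The response to a deletion.** Let $\Sigma=\operatorname{Cov}_q(\Phi)$ and $y=M+W$. Since $\Psi^{-i}(y)=\mathbb E_q[\Phi\mid R_i=0]$,
$$(\nabla_i\Psi)(y)=\frac{\operatorname{Cov}_q(\Phi,e_i)}{1-\mathbb E_qe_i}.$$
The denominator is at least $1/C$. By Bessel's inequality and $w\le C$, both $\sum_i(\mathbb E_qe_i)^2$ and $\sum_i\|\operatorname{Cov}_q(\Phi,e_i)\|^2$ are bounded. Expanding $\nabla_iM=\Psi(y)-\Psi^{-i}(y-\nabla_iy)$ gives
$$\nabla_iM=\operatorname{Cov}_q(\Phi,e_i)-\eta^{-1}\Sigma(\nabla_iM+\nabla_iW)+E_i,$$
where
$$\|E_i\|\le C\Big(|\mathbb E_qe_i|\,\|\operatorname{Cov}_q(\Phi,e_i)\|+\|(\nabla_i\Psi')(y)\|\,\|\nabla_iy\|+\|\nabla_iy\|^2\Big).$$
Each term is a product of two sequences with bounded sums of squares, so $[E]\le C/\sqrt n$. Solving for $\nabla M$,
$$\nabla M=\Lambda-Q\nabla W+(\mathrm{Id}+\Sigma/\eta)^{-1}E,$$
$$\Lambda=(\mathrm{Id}+\Sigma/\eta)^{-1}\operatorname{Cov}_q(\Phi,e),\qquad Q=(\eta\,\mathrm{Id}+\Sigma)^{-1}\Sigma.$$
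For a unit vector $f$, choosing signs for $b$ shows that $[ff^\top\nabla W]\le\mathrm{fl}(W)$. Diagonalizing $Q$ gives $[Q\nabla W]\le(\operatorname{tr}Q)\,\mathrm{fl}(W)$, and $\operatorname{tr}Q\le C_0^2/\eta$. Thus
$$[\nabla M-\Lambda]=o(1). \tag{11}$$

Apply Lemma 7 to $Y=(\mathrm{Id}+\Sigma/\eta)^{-1}(\Phi-M)$. Its covariance has trace at most $C_0^2$ and operator norm at most $\eta/4$. With $D_\eta=\mathrm{KL}(q^I\|\nu)$,
$$\|\Lambda\|_{\rm op}^2\le C_\theta(\eta+\eta D_\eta),\qquad\|\Lambda\|^2\le C_\theta(1+\eta D_\eta). \tag{12}$$

**Step 3: Flatness and variance.** Write $a_\omega^I=a_{h_l}^{I\cap R}$. The weight $w_\omega^{-j}$ does not depend on $R_j$, so
$$\theta a_{v,j}=\mathbb E_\nu[w_\omega^{-j}a_{\omega,j}]=M_{1,j}-\mathbb E_\nu[(\nabla_jw_\omega)a_{\omega,j}].$$
Use (4), together with $|w_\omega|_2\le C$ and $|a_{\omega,j}|_1\le C/\sqrt n$. The first expression shows that every row of $A_v$ has norm at most $C/\sqrt n$. The second shows that
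$$\|\theta A_v-\nabla M_1\|\le C/\sqrt n. \tag{13}$$
Let $\Lambda_1$ be the $\mathbb R^n$ block of $\Lambda$. By (11) and (13), $\theta A_v=\Lambda_1+E'$, where $[E']\le\epsilon_n$ for a positive deterministic sequence $\epsilon_n\to0$. Hence
$$\sup_{\|b\|_\infty\le n^{-1/2}}\|A_vb\|\le C_\theta\sqrt{\eta+\eta D_\eta}+o(1). \tag{14}$$

Call $i$ exceptional if $\|E'_i\|>\sqrt{\epsilon_n/n}$. There are at most $n\sqrt{\epsilon_n}$ exceptional indices. By the row bound and Cauchy–Schwarz, the terms of $\sum_{i,j}(A_v)_{ij}(A_v)_{ji}$ with an exceptional index contribute $o(1)$. The other columns of $E'$ have total squared norm at most $\epsilon_n^{3/2}$. Therefore
$$\operatorname{tr}A_v^2\le\theta^{-2}\|\Lambda\|^2+o(1)\le C_\theta(1+\eta D_\eta)+o(1). \tag{15}$$

**Step 4: Covariance with the current rule.** Applying (4) to $M_1=\mathbb E_\nu[w_\omega a_\omega]$ gives
$$\nabla M_1=M_2+\mathbb E_\nu[a_\omega\nabla w_\omega]-E'',\qquad E''_i=\mathbb E_\nu[\nabla_iw_\omega\nabla_ia_\omega].$$
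Here $\nabla w_\omega$ is a row vector and $[E'']\le C/\sqrt n$. Since $\|a_\omega\|_\infty\le n^{-1/2}$,
$$|\operatorname{tr}(A_ua_\omega\nabla w_\omega)|\le\|\nabla w_\omega\|\,\mathrm{fl}(a_u)=o(1).$$
Together with (13) and the row bound for $A_u$, this shows that
$$\theta\operatorname{tr}(A_uA_v)=\operatorname{tr}(A_uM_2)+o(1)=\gamma\langle W,M\rangle+o(1).$$
Compare the minimizer of (3) with $\nu$ conditioned on a given $l$, whose relative entropy is $\log r$. Using (7), we obtain
$$\operatorname{tr}(A_uA_v)\le\operatorname{tr}(A_uA_{\mathrm{Bag}_\theta h_l})+\frac\gamma\theta\Big(\frac{C_0^2}2+\log r\Big)+o(1). \tag{16}$$

**Step 5: Averaging over temperatures.** Let $F(\eta)$ be the minimum of (3). Using the minimizer at $\eta$ as a candidate at $\eta/2$ gives $\eta D_\eta\le2(F(\eta)-F(\eta/2))$. By telescoping, for every $I$,
$$\sum_{k\ge1}2^{-k}D_{2^{-k}}\le C_0^2+4C_0|W|_0\le C_1,$$
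where $C_1$ depends only on $\theta$, $\gamma$ and the constants of $u$.

Now let $v$ be the average over $k\le L$. By (14) and Cauchy–Schwarz,
$$\mathrm{fl}(a_v)\le C_\theta\sqrt{(1+C_1)/L}+o(1).$$
By (6), (15) and convexity of the second moment,
$$\mathbb E(T_v^I)^2\le C_\theta(1+C_1/L)+o(1).$$
Inequality (16) is linear in $v$, so it holds for the average, and (6) turns it into a covariance bound.

For each integer $j$, choose $\gamma=1/j$ and $L\ge j(1+C_1)$. Let $j=j_n\to\infty$ slowly enough that all the $o(1)$ terms still vanish. This proves the lemma. ∎

### A.4 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Let $l$ minimize $\operatorname{Var}(\widehat V_{{\rm CF},l})$. This index is used only in the analysis.

**Step 1: A slightly smaller sample has nearly the same variance.** For $s>\lfloor pn\rfloor$, put
$$U_s=\frac1s\sum_{j\le s}\bar g_l^{[s]\setminus j}(\tau_j),\qquad\sigma_*^2=n\operatorname{Var}U_n.$$
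Averaging (2) over its weights, seeds and permutations of the data gives $U_n$. Hence $\sigma_*^2\le n\operatorname{Var}(\widehat V_{{\rm CF},l})$. Also, $U_s$ is an average of hold-out means with at least $s-pn$ test points each. Thus $\operatorname{Var}U_s\le1/(s-pn)$, and in particular $\sigma_*^2\le1/(1-p)$.

The $U_s$ are U-statistics with a common kernel of order $\lfloor pn\rfloor+1$. The orthogonal decomposition of this kernel (Hoeffding, 1948) gives
$$\operatorname{Var}U_s=\sum_{k=1}^{\lfloor pn\rfloor+1}\zeta_k\Big/\binom sk,$$
where the $\zeta_k\ge0$ do not depend on $s$.

Suppose that $\theta^4\ge(3+p)/4$ and $\theta^4n\le s\le n$. Fix an integer $k_0$. Compare the terms with $k\le k_0$ to those at sample size $n$. Compare the other terms to those at $s'=\lceil(1+p)n/2\rceil$, using $\binom{s'}k/\binom sk\le(s'/s)^k$. With $c=2(1+p)/(3+p)<1$, this gives
$$n\operatorname{Var}U_s\le\theta^{-4k_0}\sigma_*^2+\frac{2c^{k_0}}{1-p}+o(1). \tag{17}$$

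Let $\mathcal V$ be the supremum of $\mathbb E(T^I_{\mathrm{Bag}_\theta h_l})^2$ over Bernoulli subsets $I$, independent of the data, with retention rate in $[\theta,1]$. By (7) and Jensen's inequality, each such moment is at most $\theta^{-4}\mathbb E(T^{I'}_{\bar g_l})^2$, where $I'$ has rate at least $\theta^3$.

The event $|I'|<\theta^4n$ has exponentially small probability, and $|T|\le2\sqrt n$ always. Given $|I'|=s\ge\theta^4n$, the second moment is at most $n\operatorname{Var}U_s$. By (17), we can choose $k_0$ and then $\theta$, depending only on $p$ and $\varepsilon$, so that
$$\theta^{-2}\mathcal V\le\sigma_*^2+\varepsilon+o(1). \tag{18}$$

**Step 2: The iteration reaches this variance.** Choose $\beta$ and then $N$ so that
$$\theta^{-2}\big(\beta C_*+(1-\beta)^N\big)\le\varepsilon.$$
This is possible because $C_*$ depends only on $\theta$.

The rule $u_0$ is regular. If $u_t$ is regular, choose $(\gamma_t,L_t)$ by Lemma 8. Then $(1-\beta)u_t+\beta v_t$ is flat, so $u_{t+1}$ is regular.

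Let $I_t$ be an independent Bernoulli subset with rate $\theta^{1-t/N}$, and put $Q_t=\mathbb E(T_{u_t}^{I_t})^2$. Then $Q_0\le1$ and $I_N=[n]$. Thinning $I_{t+1}$ at rate $\theta^{1/N}$ gives the law of $I_t$. By (7), Jensen's inequality, Lemma 8 and Cauchy–Schwarz,
$$\begin{aligned}Q_{t+1}&\le\theta^{-2/N}\Big[(1-\beta)^2Q_t+2\beta(1-\beta)\sqrt{Q_t\mathcal V}+\beta^2C_*\Big]+o(1)\\&\le\theta^{-2/N}\big[(1-\beta)Q_t+\beta\mathcal V+\beta^2C_*\big]+o(1).\end{aligned}$$
Iterating $N$ times and using (18),
$$Q_N\le\theta^{-2}\big[(1-\beta)^N+\mathcal V+\beta C_*\big]+o(1)\le\sigma_*^2+2\varepsilon+o(1).$$

**Step 3: The interval.** Lemma 6, applied to $u_N$, gives coverage at least $1-\alpha-o(1)$ and
$$n\,\mathbb E|\widehat C|^2\le4z^2\big(\sigma_*^2+3\varepsilon+o(1)\big).$$
All parameter choices are deterministic, and all error bounds are uniform. Letting $\varepsilon=\varepsilon_n\to0$ sufficiently slowly proves the theorem. ∎

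### A.5 Proof of Corollary 2

Average the learner over orders and seeds. This cannot increase $\sigma_m^2$ and does not change Algorithm 1. The Hoeffding decomposition in the training data is
$$g_S(\tau)-V=\sum_{S'\subseteq S}\phi_{|S'|}(\tau_{S'};\tau).$$
Each $\phi_k$ has mean zero in every argument, including $\tau$. Hence $\sigma_m^2\ge\sum_k\binom mk\mathbb E\phi_k^2$.

In $U_n-V$, order $k$ contributes $\binom mk$ times the U-statistic of the symmetrization of $\phi_k$. That statistic is fully degenerate of order $k+1$. Different orders are orthogonal, and symmetrization does not increase the $L^2$ norm. Therefore
$$n\operatorname{Var}U_n\le\sum_{k\le m}\frac{n\binom mk^2}{\binom n{k+1}}\,\mathbb E\phi_k^2\le\sigma_m^2\max_{k\le m}\frac{(k+1)\binom mk}{\binom{n-1}k}\le\sigma_m^2\,\kappa\Big(\frac m{n-1}\Big).$$
The function $\kappa$ is continuous on $(0,1)$, so Theorem 1 gives the claim. ∎

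### A.6 Proof of Theorem 3

By scaling, take $\sigma=1$. Put $m=\lfloor pn\rfloor$ and choose $k$ with $(k+1)p^k=\kappa(p)$. Fix $\lambda,b>0$, and let $c(\cdot)$ clip to $[-b,b]$. We first assume $k\ge1$. Notation in this subsection is independent of A.1–A.5.

**A prior on MDPs.** There is one action, and the initial state $x$ is uniform on $[N]$. We will choose $N=N_n$ very large. Draw independently
$$\mu\sim\mathcal N\big(0,\tfrac1{\lambda n}\big),\qquad a_x\sim\mathcal N\big(0,\tfrac1\lambda\big),\qquad\xi_e\sim\mathcal N\big(0,\tbinom mk\big),$$
for all $x\in[N]$ and all $(k+1)$-subsets $e\subseteq[N]$. Set
$$y_x=\mu+a_x,\qquad W_e=\sum_{x\in e}y_x-\mu+\xi_e.$$

We distribute each $W_e$ by additive secret sharing. Encode it by a fixed Borel injection into $\mathbb R/\mathbb Z$. Independently for each $e$ and each $k$-subset $A\subset e$, give the members of $A$ shares that are uniform subject to summing to this code. All $k$ shares reveal $W_e$. Any smaller collection is uniform and independent of the Gaussian variables.

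From state $x$, the MDP pays $c(y_x)$ and moves to a terminal state that records $y_x$ and all shares held by $x$. Thus $V=N^{-1}\sum_xc(y_x)$.

**The learner.** Suppose the training set has $m$ distinct initial states, and $x$ is not among them. For each $k$-subset $A$ of these states, the learner recovers
$$W_{A\cup\{x\}}-\sum_{x'\in A}y_{x'}=a_x+\xi_{A\cup\{x\}}.$$
Let $\hat a_x$ be the average of these quantities divided by $1+\lambda$, and set $f(x)=c(\hat a_x)$. In all other cases set $f(x)=0$. The score (1) is bounded by $B=3b$.

The averaged noise has variance one, so $\mathbb E(a_x-\hat a_x)^2=1/(1+\lambda)$. Let $\mathcal R$ be the average of $(c(a_x)-f(x))^2$ over all training tuples and test states. For fixed $n$, as $N\to\infty$, its prior mean is at most $1/(1+\lambda)+o(1)$. Its prior variance tends to zero, because its terms are bounded and those involving disjoint states are independent. Since clipping is 1-Lipschitz, $\sigma_m\le\sqrt{\mathcal R}+|\mu|$.

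Let $\mathcal P_n$ consist of the MDPs of this form with $\sigma_m\le1$. Choose $N_n$ large enough that the following hold:

- The prior probability of $\mathcal P_n$ tends to one.
- The $n$ observed initial states are distinct with probability tending to one.
- $V=\mathbb E[c(\mu+a_1)\mid\mu]+o_P(n^{-1/2})$.

Expanding at $\mu=0$ gives $V=c_b\mu+o_P(n^{-1/2})$, where $c_b=\mathbb P(|a_1|\le b)$.

**The posterior.** Let $X$ be the set of $n$ distinct observed initial states. Up to independent randomization, the data are equivalent to three groups of variables:
$$\mu+a_x\ \ (x\in X),\qquad\mu-\xi_e\ \ (e\subseteq X),\qquad a_x+\xi_{A\cup\{x\}}\ \ (A\subseteq X,\ |A|=k,\ x\notin X).$$
The third group is independent of $\mu$ and the first two groups. The posterior of $\mu$ is therefore normal, with precision
$$2\lambda n+\binom n{k+1}\Big/\binom mk=n\big(2\lambda+1/\kappa(p)+o(1)\big).$$

If $k=0$, omit the $W_e$, give $a_x$ variance $1/(1+\lambda)$, and take $f=0$. The risk bound and the asymptotic posterior precision are unchanged.

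**The length.** Let $s_n$ be the posterior standard deviation of $c_b\mu$ when the initial states are distinct, and let $\ell_n=\sup_{\mathcal P_n}\mathbb E|C_n|$. Enlarge $C_n$ by $\epsilon/\sqrt n$ on each side, for a fixed $\epsilon>0$. Under the prior, the enlarged interval covers $c_b\mu$ with probability at least $1-\alpha-o(1)$.

An interval of length $\ell$ has posterior probability at most $F(\ell/s_n)$, where $F(t)=\mathbb P(|\mathcal N(0,1)|\le t/2)$ is increasing and concave. Discarding the events of vanishing probability and applying Jensen's inequality gives
$$1-\alpha-o(1)\le F\left(\frac{\ell_n+2\epsilon/\sqrt n}{s_n}\right).$$
Since $\epsilon$ is arbitrary,
$$\liminf_n\sqrt n\,\ell_n\ge\frac{2z\,c_b}{\sqrt{2\lambda+1/\kappa(p)}}.$$
Taking $\lambda$ small and then $b$ large completes the proof. ∎
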